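# The Natural Rootfinding Procedure with Kriging Estimators Converges and Is Asymptotically Efficient

Claude

*Autonomous unpublished manuscript*

Keywords: natural rootfinding procedure, Kriging, cluster point property, stochastic approximation, asymptotic efficiency

## ABSTRACT

Let $F:B\to\mathbb R^d$, $B\subset\mathbb R^d$, be an unknown function that can be observed only through noisy simulations. The natural rootfinding procedure runs each simulation at a root of the current estimate of $F$, or at a random point if the estimate has no root. Simon (1998) proved that it converges if the estimates have the "cluster point property". He left open whether Kriging estimates have this property, and how fast the procedure converges. We answer both questions for Gaussian and sufficiently smooth Matérn covariances, in every dimension, when $F$ is smooth and its roots are interior and nonsingular. The cluster point property holds along the procedure, and $F(X_n)\to0$ *a.s.*, however a root of the estimate is selected. If the root $x^*$ is unique, then $\sqrt n(X_n-x^*)$ is asymptotically normal with the optimal covariance. The procedure is not modified, and $F$ need not be monotone. In one dimension, with a Matérn covariance, continuity of $F$ suffices away from its roots.

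## 1 Introduction

Let $B\subset\mathbb R^d$ be compact, let $F:B\to\mathbb R^d$ be continuous, and suppose that
$$S=\{x\in B: F(x)=0\}$$
is not empty. A simulation at $X_n$ returns $Y_n=F(X_n)+\epsilon_n$. From the first $n$ simulations we build an estimate $H_n$ of $F$. The natural rootfinding procedure takes $X_{n+1}$ to be a root of $H_n$, and guesses at random when there is none.

The main theorem of Simon (1998), his Theorem 2, gives $F(X_n)\to0$ *a.s.* when $F$ has a regular root and
$$\lim_{r\to0}\ \limsup_n\ \sup_{|y-x|<r}|H_n(y)-F(y)|=0\quad\text{at every cluster point $x$ of }\{X_n\}.\tag{1.1}$$
This is the cluster point property. Simon verified it for estimators built from likelihood ratios and conjectured it for Kriging. He also asked for the rate of convergence.

We remove hypothesis (1.1) for Kriging and find the exact rate. Suppose that $F$ is $C^\infty$ and that its roots are interior and nonsingular. Suppose that the noise is unbiased, has a bounded moment of order greater than two, and has a nonsingular covariance at the roots. Let $H_n$ be the Kriging estimator with a Gaussian covariance, or with a Matérn covariance of smoothness $\nu>1$ satisfying $4\nu^2>d(d-1)$. The length scale and the nugget are arbitrary positive constants. We prove that, almost surely, only finitely many guesses are made, (1.1) holds, and $F(X_n)\to0$. If $x^*$ is the only root, then
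$$\sqrt n\,(X_n-x^*)\Rightarrow\mathcal N\big(0,\ J^{-1}\Sigma (J^{-1})'\big),\qquad \frac1{\log n}\sum_{i\le n}|F(X_i)|^2\to\operatorname{tr}\Sigma\quad a.s.,\tag{1.2}$$
where $J$ and $\Sigma$ are the Jacobian and the noise covariance at $x^*$.

The covariance in (1.2) cannot be improved. Indeed, if $F(x)=J(x-x^*)$ with $J$ known and the noise is i.i.d. Gaussian, then under every design the data amount to the i.i.d. normal sample $X_i-J^{-1}Y_i$. That sample has mean $x^*$ and exactly this covariance.

Other methods are known to attain the same covariance. They include adaptive stochastic approximation (Lai and Robbins (1979), Wei (1987)), averaging (Polyak and Juditsky (1992)), and the one-dimensional method of Yu, Banerjee and Ritov (2025). Their convergence rests on sign or stability conditions on $F$, which we do not need.

The closest earlier results concern sampling at the root of a fitted parametric model in one variable. Anderson and Taylor (1976) studied this rule for a straight line. Lai and Robbins (1982) showed that it can stick at an endpoint when the design is truncated to an interval, and that it is efficient when the slope estimate is confined between known bounds. Ying and Wu (1997) treated maximum likelihood recursions, using truncation when the model is misspecified. For Kriging, Bect, Bachoc and Ginsbourger (2019) proved consistency of uncertainty reduction designs for functions drawn from the prior, and Jeon and Shashaani (2026) developed acquisition functions for rootfinding. We know of no earlier convergence theorem or limit law for sampling at the roots of a Kriging estimate of a fixed function.

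The difficulty is that the procedure explores very little. It gathers information of order $n$ about the value of $F$ at a root, of order $\log n$ about the Jacobian, and a bounded amount about everything else. This is the borderline at which least squares can be inconsistent under adaptive designs (Lai and Wei (1982)). We separate the simulations made very close to a root from the others, which we call remote. We show that the former determine the Jacobian, as Lai and Robbins (1981) found for scalar stochastic approximation. This limits their effect on $H_n$ elsewhere. The total weight of the remote simulations is then bounded by a sublinear function of itself, so it is finite.

Section 2 gives the framework. Section 3 proves the convergence theorems for a general covariance function. Section 4 treats the Matérn and Gaussian covariances, and Section 5 discusses what remains open.

## 2 A Mathematical Framework for Rootfinding with Kriging Estimators

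Let $\rho$ be a covariance function on a closed ball $Q\supset B$, with reproducing kernel Hilbert space $\mathcal H$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$ or $\mathcal H^d$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and a prime for transposition. Given a nugget $\lambda>0$ and a prior mean $H_0\in\mathcal H^d$, the Kriging estimator is
$$H_n=\arg\min_{h\in\mathcal H^d}\Big\{\lambda\|h-H_0\|^2+\sum_{i\le n}|Y_i-h(X_i)|^2\Big\}.\tag{2.1}$$
When $H_0=0$, each coordinate is the predictor (4.1) of Simon (1998) with noise matrix $\lambda I$. The nugget need not be related to the true noise. Replacing $\rho$ by $\rho/\lambda$, we take $\lambda=1$.

Let $\{\mathcal F_n\}$ be a filtration for which $Y_n$, $X_{n+1}$ and an auxiliary point $U_n$ are $\mathcal F_n$ measurable. The point $U_n$ is independent of $\mathcal F_n^-=\mathcal F_{n-1}\vee\sigma(Y_n)$, and has a fixed density on $B$ that is bounded away from zero. The following conditions are in force throughout Section 3.

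**(a)** $B$ is compact, $F$ is continuous, and $S\ne\emptyset$. Each $z\in S$ is interior to $B$, and $F(x)=J_z(x-z)+O(|x-z|^{1+\alpha})$ for a nonsingular matrix $J_z$ and some $\alpha>0$.

**(b)** $E(\epsilon_n\mid\mathcal F_{n-1})=0$, and $E(|\epsilon_n|^p\mid\mathcal F_{n-1})$ is bounded by a constant for some $p>2$. Also $E(\epsilon_n\epsilon_n'\mid\mathcal F_{n-1})=\Sigma(X_n)$, where $\Sigma$ is continuous and positive definite at each root.

**(c)** $\mathcal H$ is continuously embedded in the Hölder space $C^\beta(Q)$ for some noninteger $\beta>1$. The values and gradients of a function in $\mathcal H$ can be prescribed arbitrarily on $S$.

**(d)** If $H_n$ has a root in $B$, then $X_{n+1}$ is one of these roots, selected by any rule, and time $n+1$ is *assigned*. Otherwise $X_{n+1}=U_n$, and time $n+1$ is *guessed*. The point $X_1$ is arbitrary, and time 1 counts as guessed.

Let $\mathcal G$ be the set of guessed times, and let $K_n=\#(\mathcal G\cap[1,n])$. Condition (a) makes $S$ finite. It also makes $|F|$ comparable to
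$$\Delta(x)=\min\{1,\operatorname{dist}(x,S)\}.$$
We use a single $\alpha\le\min(1,\beta-1)$ for all the roots.

We do not require $F\in\mathcal H^d$. The cost of approximating $F$ is measured by
$$\mathcal E(T)=\inf\big\{1+\|G\|^2+Tt^2:\ G\in\mathcal H^d,\ t\ge0,\ |F-G|\le t|F|\text{ on }B\big\}.\tag{2.2}$$
This function is nondecreasing and at most $1+T$. It is bounded if $F$ is the restriction of an element of $\mathcal H^d$. Section 4 shows that $\mathcal E(T)=o(T)$ for every $F$ satisfying (a) whenever $\mathcal H$ is dense in $C^1(Q)$.

The symbols $\lesssim$ and $O(\cdot)$ allow an *a.s.* finite random constant that does not depend on time indices or test functions. We use two standard facts about martingale differences $e_i$ with bounded conditional $p$th moments. If $c_i$ is predictable and $q>1/2$, then
$$\Big|\sum_{i\le n}c_ie_i\Big|\lesssim\Big(1+\sum_{i\le n}c_i^2\Big)^q.\tag{2.3}$$
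If the $c_i$ are also nonnegative and bounded, then
$$\sum_{i\le n}c_i\big(e_ie_i'-E(e_ie_i'\mid\text{past})\big)=o\Big(\sum_{i\le n}c_i\Big)+O(1)\quad a.s.\tag{2.4}$$
Both follow from Chow's convergence theorem (Hall and Heyde (1980), Theorem 2.17) and Kronecker's lemma.

## 3 Main Results

### 3.1 Three Lemmas on Least Squares

Define
$$\langle g,h\rangle_n=\langle g,h\rangle+\sum_{i\le n}g(X_i)'h(X_i),\qquad s_n=\sup\{h(X_n)^2:\ h\in\mathcal H,\ \|h\|_{n-1}\le1\},$$
where $\|\cdot\|_n$ is the norm of $\langle\cdot,\cdot\rangle_n$. The $s_n$ are predictable and bounded.

The first two lemmas are known. See Zhdanov and Kalnishkan (2013) for the first. The second combines the determinant argument of Lai and Wei (1982) with a projection, as in Vakili, Khezeli and Picheny (2021).

**Lemma 1** *Let $f_n$ minimize $\|h-f_0\|^2+\sum_{i\le n}|y_i-h(X_i)|^2$ over $\mathcal H^d$. For every $g\in\mathcal H^d$,*
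$$\langle f_n,g\rangle_n=\langle f_0,g\rangle+\sum_{i\le n}y_i'g(X_i),\tag{3.1}$$
$$\|f_n-g\|_n^2+\sum_{i\le n}\frac{|y_i-f_{i-1}(X_i)|^2}{1+s_i}=\|g-f_0\|^2+\sum_{i\le n}|y_i-g(X_i)|^2.\tag{3.2}$$

Proof: Equation (3.1) is the normal equation. The criterion at $g$ exceeds its minimum by $\|f_n-g\|_n^2$. Hence the $i$th observation raises the minimum by
$$\min_h\big\{\|h\|_{i-1}^2+|y_i-f_{i-1}(X_i)-h(X_i)|^2\big\}=\frac{|y_i-f_{i-1}(X_i)|^2}{1+s_i}.$$
Summing over $i$ gives (3.2). □

**Lemma 2** *Let $\psi_1,\dots,\psi_n$ be vectors of norm at most $C$ in a Hilbert space, and let*
$$t_i=\sup\Big\{\langle h,\psi_i\rangle^2:\ \|h\|^2+\sum_{j<i}\langle h,\psi_j\rangle^2\le1\Big\}.$$
*If $\Pi$ is the orthogonal projection onto a closed subspace of codimension at most $r$, then*
$$\sum t_i\le(1+C^2)\Big[r\log\Big(1+\sum\|\psi_i\|^2\Big)+\sum\|\Pi\psi_i\|^2\Big].$$

Proof: We have $t_i\le(1+C^2)\log(1+t_i)$ and $\prod(1+t_i)=\det(I+\sum\psi_i\otimes\psi_i)$. By Fischer's inequality, this determinant is at most the product of the determinants of the two diagonal blocks defined by $\Pi$. These are at most $(1+\sum\|\psi_i\|^2)^r$ and $\exp\sum\|\Pi\psi_i\|^2$. □

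The next lemma concerns affine regression on a shrinking design. Its proof uses a covering argument of the kind found in Whitehouse, Wu and Ramdas (2023), with the intercept and the slope scaled separately. From now on we fix $\gamma$ with
$$\max\{1/p,\ 1/(2+\alpha)\}<\gamma<1/2.$$
In particular, $\sum j^{-\gamma(2+\alpha)}$ and $\sum j^{-2\gamma(1+\alpha)}$ converge.

**Lemma 3** *Let $e_j$ be martingale differences with bounded conditional $p$th moments. Let $\xi_j\in\mathbb R^d$ be predictable, with $|\xi_j|\le j^{-\gamma}$. For $g(\xi)=a+v'\xi$ put*
$$[g]_k^2=|v|^2+\sum_{j\le k}g(\xi_j)^2,\qquad R_k=3+\log k+\sum_{j\le k}|\xi_j|^2,\qquad L_k=\log R_k.$$
*Then $|\sum_{j\le k}e_jg(\xi_j)|\lesssim L_k[g]_k$, uniformly in $k\ge1$ and $g$.*

Proof: We may take $e_j$ scalar. If $[g]_k\le2$, then $|v|\le2$ and $\sqrt k|a|\le2+2(\sum_{j\le k}|\xi_j|^2)^{1/2}$. Thus, for a deterministic $C_1$,
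$$\sqrt k|a|\le4\sqrt{R_k},\qquad |g(\xi_j)|\le C_1j^{-\gamma}\quad(j\le k).\tag{3.3}$$
Let $\tilde e_j$ be $e_j1\{|e_j|>j^\gamma\}$ minus its conditional mean. Then $\sum j^{-\gamma}E|\tilde e_j|\le C\sum j^{-p\gamma}<\infty$. By (3.3), the contribution of the $\tilde e_j$ is bounded uniformly over $[g]_k\le2$. We may therefore assume that $|e_j|\le2j^\gamma$.

For a deterministic $g$, set $c_j=g(\xi_j)$ if $|g(\xi_j)|\le C_1j^{-\gamma}$ and $[g]_j\le2$, and set $c_j=0$ otherwise. The martingale $\sum c_je_j$ has increments bounded by $2C_1$ and total conditional variance bounded by a constant $C_2$. The inequality of Freedman (1975) gives
$$P\Big(\sup_k\Big|\sum_{j\le k}c_je_j\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2(C_2+2C_1x)}\Big).$$

For integers $q\ge3$ and $0\le i\le2q$, consider those $g$ for which $(2^{i/2}a,v)$ lies in the lattice $\delta q^{-1/2}\mathbb Z^{d+1}$, with $2^{i/2}|a|\le4\sqrt q$ and $|v|\le2$. Here $\delta>0$ is a small constant. There are $O(q^{d+1})$ such functions. Take $x$ to be a large multiple of $\log q$. The Borel-Cantelli lemma shows that all the corresponding martingales are $O(\log q)$, uniformly in $i$ and $q$.

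Given $k$, choose $i$ with $2^i\le k<2^{i+1}$, and let $q=\lceil R_k\rceil$. Then $i\le2q$ and $[g]_k^2\le4q|(2^{i/2}a,v)|^2$. If $\delta$ is small, every $g$ with $[g]_k\le1$ is within $1/2$ of a lattice function in the norm $[\cdot]_k$. By (3.3), that lattice function is one of those considered, and its coefficients $c_j$ equal its values at $\xi_j$ for all $j\le k$. So the supremum $Z$ of $|\sum_{j\le k}e_jg(\xi_j)|$ over $[g]_k\le1$ satisfies $Z\le O(\log q)+Z/2$. □

### 3.2 Local and Remote Simulations

Choose $r_0\in(0,1]$ so that the closed balls of radius $r_0$ about the roots are disjoint and lie in $B$.

**Definition 1** *For $z\in S$, the set $I_z$ of times "local to $z$" and its counting function $N_z(n)=\#(I_z\cap[1,n])$ are defined recursively. Time $n$ belongs to $I_z$ if it is assigned and*
$$|X_n-z|\le r_0\,(N_z(n-1)+1)^{-\gamma}.$$
*All remaining times are "remote", and form the set $I_0$. A remote time has weight $w_n=1$ if it is guessed, and $w_n=\Delta(X_n)^2$ if it is assigned. Put*
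$$T_n=3+\sum_{i\in I_0,\ i\le n}w_i.$$

This classification is predictable, and it is used only in the analysis. Our aim is to show that $T_n$ is bounded.

If a remote time $i$ is assigned and $|X_i-z|\le r_0$ for some root $z$, then
$$w_i\ge r_0^2(N_z(i-1)+1)^{-2\gamma}.\tag{3.4}$$
Every other remote time has $w_i\ge r_0^2$. Suppose that $h$, in $\mathcal H$ or $\mathcal H^d$, vanishes on $S\setminus\{z\}$, and that $k=N_z(n)\ge1$. Since $h$ has Lipschitz constant $O(\|h\|)$, it follows that
$$|h(X_i)|\lesssim\big(\|h\|+k^\gamma|h(z)|\big)\sqrt{w_i}\qquad(i\in I_0,\ i\le n+1).\tag{3.5}$$

For given design points, (2.1) is linear in the prior mean and the responses. Hence
$$H_n=h_n+u_n^0+\sum_{z\in S}u_n^z.\tag{3.6}$$
Here $h_n$ is the fit to the responses $F(X_i)$ with prior mean $H_0$. The functions $u_n^0$ and $u_n^z$ are the fits to $\epsilon_i1\{i\in I_0\}$ and $\epsilon_i1\{i\in I_z\}$ with prior mean zero. Each fit uses all of $X_1,\dots,X_n$. Put $\theta=d/(2\beta+d)$.

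**Lemma 4** *We have*
$$\sum_{i\in I_0,\ i\le n}s_i+\|u_n^0\|_n^2+\sum_{i\le n}|u_{i-1}^0(X_i)|^2\lesssim T_n^\theta\log T_n.$$

Proof: Fix $n$, and write $T=T_n$ and $b=T^{-1/(2\beta+d)}$. For each $j\ge0$ with $2^{-j(\beta-1)}\ge b^\beta$, cover the shell $\{x\in B:2^{-j-1}<\Delta(x)\le2^{-j}\}$ by $O(b^{-d}2^{-jd(1-1/\beta)})$ balls of radius $b2^{-j/\beta}$ with centers in $B$. There are $O(b^{-d})$ balls in all.

Let $\Pi$ project onto the functions whose derivatives of orders $0,\dots,\lfloor\beta\rfloor$ vanish at all the centers and all the roots. This subspace has codimension $O(b^{-d})$, and its members satisfy
$$|h(x)|\lesssim\|h\|\,b^\beta\Delta(x)\qquad(x\in B).\tag{3.7}$$
To see this, apply Taylor's theorem at a center if $x$ lies in a covered shell, and at the nearest root otherwise.

Let $k^*=T^{1/(1-2\gamma)}$. Call a remote time $i\le n$ *late* if it is assigned, $|X_i-z|\le r_0$ for some root $z$, and $k_i=N_z(i-1)\ge k^*$. By (3.4),
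$$\sum_{i\text{ late}}k_i^{-1}\lesssim\sum_{i\text{ late}}w_ik_i^{2\gamma-1}\le1.$$
Also by (3.4), the number of remote times that are not late is $O(T(k^*)^{2\gamma})=O(k^*)$.

For each remote time define $\psi_i\in\mathcal H$ by
$$\langle h,\psi_i\rangle=\begin{cases}h(X_i)-k_i^{-1}\sum_{j\in I_z,\ j<i}h(X_j)&\text{if $i$ is late},\\ h(X_i)&\text{otherwise.}\end{cases}$$
At a late time, the average of $\Delta(X_j)$ over the points in this sum is $O(k_i^{-\gamma})=O(\sqrt{w_i})$. Hence $\|\psi_i\|^2\lesssim w_i$ at late times, and $\sum\|\psi_i\|^2\lesssim k^*$. In the same way, (3.7) gives $\sum\|\Pi\psi_i\|^2\lesssim b^{2\beta}T$.

The square of the subtracted average is at most $\|h\|_{i-1}^2/k_i$. Since $\sum k_i^{-1}\lesssim1$, we obtain
$$\|h\|^2+\sum_{j\in I_0,\ j<i}\langle h,\psi_j\rangle^2\lesssim\|h\|_{i-1}^2.$$
In the notation of Lemma 2, it follows that $s_i\lesssim t_i+k_i^{-1}$ at late times and $s_i\lesssim t_i$ at other remote times. Therefore
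$$\sum_{i\in I_0,\ i\le n}s_i\lesssim1+b^{-d}\log T+b^{2\beta}T\lesssim T^\theta\log T.$$

Finally, (3.2) with $g=0$ gives
$$\|u_n^0\|_n^2+\sum_{i\le n}\frac{|u_{i-1}^0(X_i)|^2}{1+s_i}=\sum_{i\in I_0,\ i\le n}\frac{s_i|\epsilon_i|^2+2\epsilon_i'u_{i-1}^0(X_i)}{1+s_i}.$$
By (2.4), the first part of the right side is $O(T^\theta\log T)$. By (2.3) with $q=3/4$, the second part can be absorbed into the left side at the cost of a constant. □

We turn to the local times. Fix a root $z$, write $J=J_z$, and let $\tau_1<\tau_2<\cdots$ list $I_z$. Put $\xi_j=X_{\tau_j}-z$ and $e_j=\epsilon_{\tau_j}$. If $I_z$ has fewer than $j$ elements, put $\tau_j=\infty$ and $\xi_j=e_j=0$. Since $\{\tau_j=n\}\in\mathcal F_{n-1}$, Lemma 3 applies with the filtration $\{\mathcal F_{\tau_{j+1}-1}\}$.

Let $\bar\xi_k$ and $\bar e_k$ be the averages of the first $k$ terms, and define
$$W_k=I+\sum_{j\le k}(\xi_j-\bar\xi_k)(\xi_j-\bar\xi_k)',\qquad A_k=\sum_{j\le k}e_j(\xi_j-\bar\xi_k)'\,W_k^{-1}.$$
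For $g(\xi)=a+v'\xi$ we have $[g]_k^2=kg(\bar\xi_k)^2+v'W_kv$ and $\sum_{j\le k} e_jg(\xi_j)=k\bar e_kg(\bar\xi_k)+A_kW_kv$. So Lemma 3 says that
$$\sqrt k\,|\bar e_k|+|A_kW_k^{1/2}|\lesssim L_k.\tag{3.8}$$

We also need the classical quadratic strong law,
$$\frac1{\log k}\sum_{j<k}\bar e_j\bar e_j'\to\Sigma(z)\quad a.s.\text{ on }\{I_z\text{ infinite}\}.\tag{3.9}$$
It follows here from the identity
$$\sum_{j<k}\frac j{j+1}\bar e_j\bar e_j'=\sum_{j\le k}\frac{e_je_j'}j-k\bar e_k\bar e_k'+\sum_{j<k}\frac j{j+1}(\bar e_je_{j+1}'+e_{j+1}\bar e_j').$$
By (2.4), the first term on the right is $(\Sigma(z)+o(1))\log k$. The second is $o(\log k)$, by Lemma 3 applied with all $\xi_j$ replaced by zero. Taking traces and using (2.3) gives $\sum_{j<k}|\bar e_j|^2\lesssim\log k$. Then (2.3) shows that the third term is $o(\log k)$, which proves (3.9).

Let $k=N_z(n)\ge1$. Using a fixed linear interpolation operator, which exists by (c), choose $\hat u_n^z\in\mathcal H^d$ with
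$$\hat u_n^z(z)=\bar e_k-A_k\bar\xi_k,\qquad\nabla\hat u_n^z(z)=A_k,$$
and with zero value and Jacobian at the other roots. Put
$$m=m_z(n)=k^\gamma|\bar e_k|+|A_k|.$$
If $N_z(n)=0$, then $u_n^z=0$, and we set $\hat u_n^z=0$ and $m_z(n)=0$.

We have $\|\hat u_n^z\|\lesssim m$ and $|\hat u_n^z(z)|\lesssim mk^{-\gamma}$. Together with (3.5), these give
$$|\hat u_n^z(z+\xi_j)|\lesssim mj^{-\gamma}\quad(j\le k),\qquad|\hat u_n^z(X_i)|^2\lesssim m^2w_i\quad(i\in I_0,\ i\le n+1).\tag{3.10}$$
At the $j$th time local to another root, $\hat u_n^z$ is $O(mj^{-\gamma(1+\alpha)})$. Hence
$$\sum_{i\le n,\ i\notin I_z}|\hat u_n^z(X_i)|^2\lesssim m^2T_n.\tag{3.11}$$

**Lemma 5** *If $k=N_z(n)\ge1$, then $\|u_n^z\|_n\lesssim L_k$ and $\|u_n^z-\hat u_n^z\|_n\lesssim1+m\sqrt{T_n}$.*

Proof: For $g\in\mathcal H^d$ write $g^\circ(\xi)=g(z)+\nabla g(z)\xi$, $g_j=g(z+\xi_j)$ and $g_j^\circ=g^\circ(\xi_j)$. Extend $[\cdot]_k^2$ to vector functions by summing over coordinates. By (c),
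$$|g_j-g_j^\circ|\le C\|g\|j^{-\gamma(1+\alpha)},\qquad\text{and so}\qquad[g^\circ]_k\lesssim\|g\|_n.\tag{3.12}$$
The functionals $g\mapsto\sum_{j\le k}e_j'(g_j-g_j^\circ)$ form a martingale in the Hilbert space $\mathcal H^d$. It is bounded in $L^2$ by (3.12), so it is *a.s.* bounded. Thus (3.1) yields
$$\langle u_n^z,g\rangle_n=\sum_{j\le k}e_j'g_j^\circ+O(\|g\|).$$
Lemma 3 and (3.12) now prove the first assertion.

Write $\hat u=\hat u_n^z$. The definition of $A_k$ gives
$$\sum_{j\le k}e_j'g_j^\circ=\sum_{j\le k}(\hat u_j^\circ)'g_j^\circ+\operatorname{tr}(A_k'\nabla g(z)).$$
Therefore
$$\langle u_n^z-\hat u,g\rangle_n=O((1+m)\|g\|)+\sum_{j\le k}(\hat u_j^\circ)'(g_j^\circ-g_j)+\sum_{j\le k}(\hat u_j^\circ-\hat u_j)'g_j-\sum_{i\le n,\ i\notin I_z}\hat u(X_i)'g(X_i).$$
The terms of the first sum are $O(m\|g\|j^{-\gamma(2+\alpha)})$, so that sum is $O(m\|g\|)$. By Cauchy-Schwarz, (3.12) and (3.11), the other two sums are $O(m\|g\|_n)$ and $O(m\sqrt{T_n}\|g\|_n)$. □

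Define the nondecreasing sequences
$$\Lambda_n=1+\max_{i\le n}\max_{z\in S}m_z(i),\qquad M_n=\Lambda_n\sqrt{T_n},$$
and put $\eta=(1/2-\gamma)/2$. The next lemma shows that near $z$ the Kriging estimator behaves like an affine regression on the local data.

**Lemma 6** *We have $\|H_n\|\lesssim M_n$. If $k=N_z(n)\ge1$ and $\hat J_n=\nabla H_n(z)$, then*
$$|(\hat J_n-J)W_k^{1/2}|\lesssim M_n+L_k,\tag{3.13}$$
$$H_n(z)=\bar e_k-(\hat J_n-J)\bar\xi_k+O(M_n^2k^{-1/2-\eta}).\tag{3.14}$$

Proof: Fix $G_0\in\mathcal H^d$ with the same values and Jacobians as $F$ on $S$. Then $|F-G_0|\lesssim\Delta^{1+\alpha}$, so $\sum_{i\le n}|(F-G_0)(X_i)|^2\lesssim T_n$. By (3.2), $\|h_n-G_0\|_n^2\lesssim T_n$. Combining this with (3.6) and Lemmas 4 and 5, we get
$$H_n=G_0+\sum_{y\in S}\hat u_n^y+g,\qquad\|g\|_n\lesssim M_n.\tag{3.15}$$
This bounds $\|H_n\|$. It also gives $\hat J_n-J=A_k+\nabla g(z)$. Since $|\nabla g(z)W_k^{1/2}|\le[g^\circ]_k$, (3.13) follows from (3.8) and (3.12).

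Fix $\chi\in\mathcal H$ equal to one at $z$, equal to zero at the other roots, and with zero gradient on $S$. Let $c_i=\chi(X_i)-1\{i\in I_z\}$, which is predictable. Testing the normal equation for $H_n$ against $\chi$ in each coordinate gives
$$\sum_{i\in I_z,\ i\le n}(Y_i-H_n(X_i))=O(M_n)-\sum_{i\le n}c_i\epsilon_i+\sum_{i\le n}c_i(H_n-F)(X_i).\tag{3.16}$$
At the $j$th time local to any root, $|c_i|\lesssim j^{-\gamma(1+\alpha)}$. With (3.5), this shows that $\sum_{i\le n}c_i^2\lesssim k^{2\gamma}T_n$. Apply (2.3) with $q=(1/2-\eta)/(2\gamma)$, which lies in $(1/2,1)$. We obtain $\sum c_i\epsilon_i=O(M_n^2k^{1/2-\eta})$.

Now substitute (3.15) into the last sum of (3.16). By (3.10), the values of $\hat u_n^y$ at times in $I_y$ contribute $O(\Lambda_n\sum j^{-\gamma(2+\alpha)})=O(M_n)$. The remaining sequences are the values of $\hat u_n^y$ outside $I_y$, the values of $g$, and the values of $G_0-F$. Each has $\ell^2$ norm $O(M_n)$, so by Cauchy-Schwarz they contribute $O(k^\gamma M_n^2)$. Hence the right side of (3.16) is $O(M_n^2k^{1/2-\eta})$.

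By Taylor expansion, the left side of (3.16), divided by $k$, equals
$$\bar e_k+J\bar\xi_k-H_n(z)-\hat J_n\bar\xi_k+O(M_nk^{-\gamma(1+\alpha)}).$$
Since $\gamma(1+\alpha)>1-\gamma>1/2+\eta$, this proves (3.14). □

So far we have not used the fact that assigned points are roots of the estimator. That fact forces the local points to spread out in every direction. Call $z$ *mature* at time $n$ if $N_z(n)\ge\exp(M_n^5)$.

**Lemma 7** *We have $\Lambda_n\lesssim\log T_n$. If $k=N_z(n)\ge1$, then*
$$\sum_{j<k}|J\xi_{j+1}+\bar e_j|^2+k|\bar\xi_k|^2\lesssim M_n^4+L_k^3,\qquad R_k\lesssim\log k+M_n^4.\tag{3.17}$$
*If $z$ is mature, then the least eigenvalue of $W_k$ is $\gtrsim\log k$, and $m_z(n)\lesssim T_n^{-1/2}$. If $z$ is not mature, then $L_k\lesssim\log T_n$.*

Proof: Let $1\le j<k$ and $i=\tau_{j+1}-1$. Then $N_z(i)=j$ and $H_i(z+\xi_{j+1})=0$. Expanding $H_i$ about $z$ and using (3.14) gives
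$$\zeta_j:=J\xi_{j+1}+\bar e_j=-(\hat J_i-J)(\xi_{j+1}-\bar\xi_j)+O(M_n^2j^{-1/2-\eta}).$$
We have $W_1=I$ and $W_{j+1}=W_j+\frac j{j+1}(\xi_{j+1}-\bar\xi_j)(\xi_{j+1}-\bar\xi_j)'$. Lemma 2 in $\mathbb R^d$, with $\Pi=0$, therefore gives
$$\sum_{j<k}|W_j^{-1/2}(\xi_{j+1}-\bar\xi_j)|^2\lesssim L_k.$$
By (3.13),
$$\sum_{j<k}|\zeta_j|^2\lesssim(M_n^2+L_k^2)L_k+M_n^4\lesssim M_n^4+L_k^3.$$
Next, $kJ\bar\xi_k=J\xi_1+\sum_{j<k}(\zeta_j-\bar e_j)$. Cauchy-Schwarz and (3.8) give the stated bound on $k|\bar\xi_k|^2$.

We have $\sum_{j<k}|\bar e_j|^2\lesssim1+\log k$, by (3.9) if $I_z$ is infinite and trivially if it is finite. Hence $R_k\lesssim\log k+M_n^4+\log^3R_k$. Absorbing the last term completes the proof of (3.17).

Suppose that $z$ is mature. Then $M_n^4\le(\log k)^{4/5}$ and $L_k\lesssim\log\log k$. Since $W_k=I+\sum_{j\le k}\xi_j\xi_j'-k\bar\xi_k\bar\xi_k'$, (3.17) and Cauchy-Schwarz give
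$$JW_kJ'=\sum_{j<k}\bar e_j\bar e_j'+O\big((\log k)^{9/10}\big).\tag{3.18}$$
The eigenvalue bound follows from (3.9) for large $k$, and from $W_k\ge I$ on any bounded range of $k$. Now (3.8) yields
$$m_z(n)\lesssim L_k\big(k^{\gamma-1/2}+(\log k)^{-1/2}\big)\lesssim(\log k)^{-1/5}\le M_n^{-1}\le T_n^{-1/2}.$$

If $z$ is not mature, then $R_k\lesssim M_n^5$, and (3.8) gives $m_z(n)\lesssim L_k\lesssim\log M_n$. Thus $m_z(n)\lesssim\log M_n$ in both cases. Since $M_n$ is nondecreasing,
$$\Lambda_n\lesssim\log M_n=\tfrac12\log T_n+\log\Lambda_n.$$
It follows that $\Lambda_n\lesssim\log T_n$ and $\log M_n\lesssim\log T_n$, which proves the remaining assertions. □

We can now bound the prediction errors at remote times in terms of $T_n$ alone. Put
$$\Psi(T)=\mathcal E(T)+T^\theta\log^3T.$$

**Lemma 8** *We have*
$$\|H_n\|^2+\sum_{i\in I_0,\ i\le n}|H_{i-1}(X_i)-F(X_i)|^2\lesssim\Psi(T_n).\tag{3.19}$$

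Proof: We treat the terms of (3.6) separately. Lemma 4 covers $u_n^0$.

For $u_n^z$, use the first bound of Lemma 5 when $z$ is not mature. When $z$ is mature, use the second bound together with (3.10). In both cases Lemma 7 gives $\|u_n^z\|\lesssim\log T_n$ and
$$|u_n^z(X_{n+1})|^2\lesssim s_{n+1}\log^2T_n+w_{n+1}/T_n\qquad(n+1\in I_0).$$
The sum of $w_i/T_{i-1}$ over remote $i\le n$ is $O(\log T_n)$. By Lemma 4, the total contribution of $u^z$ to (3.19) is therefore $O(T_n^\theta\log^3T_n)$.

For $h_n$, take any pair $(G,t)$ allowed in (2.2). At each root $G(z)=0$ and $|\nabla G(z)-J_z|\lesssim t$. Adding a function of norm $O(t)$ that vanishes on $S$, we obtain $\tilde G$ with the same values and Jacobians as $F$ on $S$. With constants independent of $(G,t)$,
$$|F-\tilde G|\lesssim t\Delta,\qquad|F-\tilde G|\lesssim(1+\|G\|+t)\Delta^{1+\alpha}.$$
Use the first bound at remote times and the second at local times. The right side of (3.2), with $g=\tilde G$, is then $O(1+\|G\|^2+t^2T_n)$. Taking the infimum gives
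$$\|h_n\|^2+\sum_{i\le n}|h_{i-1}(X_i)-F(X_i)|^2\lesssim\mathcal E(T_n).$$
□

### 3.3 Convergence Theorems

Say that time $n$ is a *visit* to the root $z$ if $|X_n-z|\le r_0$. Put $V_z=J_z^{-1}\Sigma(z)(J_z^{-1})'$.

**Theorem 1** *Suppose that (a)-(d) hold and that $\mathcal E(T)=o(T)$. Then $T_n\lesssim K_n$. Almost surely on the event that $\mathcal G$ is finite, the following statements hold.*

*(i) $F(X_n)\to0$, $\sup_n\|H_n\|<\infty$, and the cluster point property (1.1) holds.*

*(ii) If a root $z$ is visited at infinitely many times $n_1<n_2<\cdots$, then $\nabla H_n(z)\to J_z$, and*
$$X_{n_{k+1}}-z=-J_z^{-1}\,\frac1k\sum_{j\le k}\epsilon_{n_j}+O\big(k^{-1/2}(\log k)^{-1/3}\big),\tag{3.20}$$
$$\frac1{\log k}\sum_{j\le k}(X_{n_j}-z)(X_{n_j}-z)'\to V_z.\tag{3.21}$$

Proof: At an assigned remote time $H_{i-1}(X_i)=0$, so the corresponding term of (3.19) is $|F(X_i)|^2\gtrsim w_i$. Hence $T_n\le3+K_n+O(\Psi(T_n))$. Since $\Psi(T)=o(T)$, we get $T_n\lesssim K_n$.

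Suppose that $\mathcal G$ is finite. Then $T_n$ is bounded, and so are $M_n$ and $\|H_n\|$. Let $z$ be a root for which $I_z$ is infinite, and write $k=N_z(n)$. For large $n$ this root is mature, and $L_k\lesssim\log\log k$. Lemmas 6 and 7 give
$$|\hat J_n-J_z|\lesssim L_k(\log k)^{-1/2},\qquad H_n(z)=\bar e_k+O\big(L_k^{5/2}(k\log k)^{-1/2}\big).$$
In particular, $\hat J_n\to J_z$ and $|H_n(z)|\lesssim L_kk^{-1/2}$.

Any root $x$ of $H_n$ satisfies
$$0=H_n(z)+\hat J_n(x-z)+O(|x-z|^{1+\alpha}).$$
So there is a neighborhood of $z$ in which, for all large $n$, every root $x$ of $H_n$ satisfies
$$|x-z|\lesssim L_kk^{-1/2},\qquad x-z=-J_z^{-1}\bar e_k+O\big(L_k^{5/2}(k\log k)^{-1/2}\big).\tag{3.22}$$

We claim that $I_0$ is finite. Otherwise, since $\sum w_i<\infty$, there is an infinite sequence of assigned remote times along which $X_i$ tends to some root $z$. By (3.4), $I_z$ is infinite. But $L_kk^{-1/2}=o(k^{-\gamma})$, so (3.22) shows that these times are eventually local. This contradiction proves the claim.

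All but finitely many times are therefore local. Hence $F(X_n)\to0$, and the cluster points are exactly the roots $z$ with $I_z$ infinite. At each of them $H_n(z)\to0$. The $H_n$ have a common Lipschitz constant, so (1.1) follows.

The visits to $z$ differ from $I_z$ by a finite set, which changes the running noise averages by $O(1/k)$. Thus (3.22) gives (3.20). Finally, (3.9), (3.17) and (3.18) give (3.21). □

It remains to show that guessing stops. As in Simon (1998), the tool is Brouwer's theorem. We use it to show that an estimate with no root must be wrong on a set of substantial volume.

**Lemma 9** *There are constants $c,b_0\in(0,1]$ with the following property. Let $b_n\in(0,b_0]$ and let $D_n\ge1$ be integers, both possibly random. Suppose that on every closed ball of radius $b_n$ in $B$, each of $H_1,\dots,H_n$ is within $c$ of a polynomial map of degree at most $D_n$. Then*
$$K_n\lesssim b_n^{1-d}D_n^{2d}\,\Psi(T_n).$$

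Proof: Fix a root $z$. Choose $r>0$ so that the closed ball of radius $3r$ about $z$ lies in $B$ and $|J_z^{-1}F(x)-(x-z)|\le|x-z|/2$ on it. Choose $c\le r/(20|J_z^{-1}|)$. Then choose $b_0\le r$ so that $|F(x)-F(y)|\le c$ whenever $|x-y|\le b_0$.

Write $b=b_n$ and $D=D_n$. Let $H$ be one of $H_1,\dots,H_n$, and suppose that it has no root. Then every sphere about $z$ with radius in $[r,2r]$ contains a point at which $|H-F|>10c$. Otherwise $(x-z)'J_z^{-1}H(x)\ge0$ on that sphere, and Brouwer's theorem gives a root in the closed ball that it bounds. Taking radii $3b$ apart, we find at least $r/(3b)$ disjoint balls of radius $b$ centered at such points.

On each of these balls, $H-F$ is within $2c$ of a polynomial map $\varphi$ of degree at most $D$, and $\max|\varphi|\ge8c$. Markov's inequality for a ball of radius $b$ (Kellogg (1928)) says that a polynomial of degree at most $D$ has gradient bounded by $D^2/b$ times its maximum modulus. Apply this to the component of $\varphi$ in the direction of its largest value. We find that $|\varphi|\ge4c$ at all points of the ball within $b/(2D^2)$ of a maximizer. These points have volume $\gtrsim(b/D^2)^d$, and $|H-F|\ge2c$ at each of them. Hence
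$$\operatorname{vol}\{x\in B:|H(x)-F(x)|\ge2c\}\gtrsim b^{d-1}D^{-2d}.$$

Let $E_i$ be the event that $H_i$ has no root and $|H_i(U_i)-F(U_i)|\ge2c$. Put $\pi_i=P(E_i\mid\mathcal F_i^-)$. The volume bound gives
$$\sum_{1\le i<n}\pi_i\gtrsim(K_n-1)\,b_n^{d-1}D_n^{-2d}.$$
By Lévy's extension of the Borel-Cantelli lemma (Durrett (1996), Chapter 4), $\sum_{i<n}1_{E_i}/\sum_{i<n}\pi_i\to1$ *a.s.* on $\{\sum\pi_i=\infty\}$. So $\sum_{i<n}\pi_i\lesssim1+\sum_{i<n}1_{E_i}$. The last sum is $O(\Psi(T_n))$ by (3.19). □

**Theorem 2** *Suppose that, in addition to (a)-(d),*

**(e)** *$4\beta^2>d(d-1)$ and $\mathcal E(T)=o(T^\kappa)$, where $\kappa=2\beta/(2\beta+d-1)$.*

*Then $\mathcal G$ is finite a.s., so conclusions (i) and (ii) of Theorem 1 hold a.s.*

Proof: On a ball of radius $b$, the function $H_i$ is within $O(\|H_i\|b^\beta)$ of a Taylor polynomial of degree $\lfloor\beta\rfloor$. By (3.19), Lemma 9 applies with $D_n=\lfloor\beta\rfloor$ and with $b_n$ a small multiple of $\Psi(T_n)^{-1/(2\beta)}$. Since $\kappa\le1$, Theorem 1 also applies. Hence
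$$T_n\lesssim K_n\lesssim\Psi(T_n)^{1/\kappa}.$$
The inequality $4\beta^2>d(d-1)$ is equivalent to $\theta<\kappa$. Thus $\Psi(T)=o(T^\kappa)$, and $T_n$ is bounded. So is $K_n\le T_n$. □

**Corollary 2.1** *Suppose that the hypotheses of Theorem 1 hold and that $\mathcal G$ is finite a.s. Suppose also that $F$ has only one root, or that the procedure always selects a root of $H_n$ nearest to $X_n$. Then $X_n$ converges a.s. to a possibly random root $x^*$, and*
$$\frac1{\log n}\sum_{i\le n}|F(X_i)|^2\to\operatorname{tr}\Sigma(x^*)\quad a.s.$$
*For each $z$ with $P(x^*=z)>0$, conditionally on $\{x^*=z\}$,*
$$\sqrt n\,(X_n-z)\Rightarrow\mathcal N(0,V_z).$$

Proof: Convergence is immediate if the root is unique. Under the nearest root rule, let $z$ be a cluster point. We know that $H_n(z)\to0$, that $\nabla H_n(z)\to J_z$, and that $\|H_n\|$ is bounded. So $(x-z)'J_z^{-1}H_n(x)\ge0$ on a fixed small sphere about $z$ for all large $n$, and $H_n$ has a root within $r_0/4$ of $z$. For large $n$, $|X_n-z|\le r_0/4$ then implies $|X_{n+1}-z|\le3r_0/4$. Since $\Delta(X_n)\to0$, it in fact implies $|X_{n+1}-z|\le r_0/4$. Hence $X_n\to z$.

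The logarithmic law follows from (a) and (3.21). By (3.20),
$$\sqrt n\,(X_{n+1}-x^*)=-J_{x^*}^{-1}\,n^{-1/2}\sum_{i\le n}\epsilon_i+o(1)\quad a.s.$$
The average conditional covariance of the $\epsilon_i$ tends to $\Sigma(x^*)$, and (b) implies the conditional Lindeberg condition. Under these two conditions, $n^{-1/2}\sum_{i\le n}\epsilon_i$ converges stably to a centered normal law with the random covariance $\Sigma(x^*)$ (Hall and Heyde (1980), Corollary 3.1, applied to linear combinations). Stable convergence permits conditioning on $\{x^*=z\}$. □

## 4 Kriging Estimators Satisfying the Conditions

Throughout this section we assume (a), (b) and (d).

**Lemma 10** *Suppose that $\mathcal H$ is continuously embedded in $C^\beta(Q)$ for a noninteger $\beta>1$ and is dense in $C^1(Q)$. Then (c) holds and $\mathcal E(T)=o(T)$.*

Proof: The values and gradients on $S$ of the functions in $\mathcal H$ form a dense subspace of a finite-dimensional space, and hence the whole space. This proves (c).

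Fix $t>0$. Near a root $z$, the function $J_z(x-z)$ approximates $F$ with error at most $t|F|$. Near any other point $y\in B$, the constant $F(y)$ does the same. A smooth partition of unity gives a smooth $\tilde F$ with $|F-\tilde F|\le t|F|$ on $B$.

Approximate $\tilde F$ in $C^1(Q)$ by $G\in\mathcal H^d$, and use (c) to make a small correction so that $G=0$ on $S$. Then $G-\tilde F$ vanishes on $S$ and has an arbitrarily small Lipschitz constant. So we can arrange that $|G-\tilde F|\le t|F|$ on $B$. Thus $\limsup\mathcal E(T)/T\le4t^2$, and $t$ is arbitrary. □

### 4.1 Matérn Covariances

For the Matérn covariance of smoothness $\nu$, the space $\mathcal H$ consists of the restrictions to $Q$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland (2005), Chapter 10).

**Theorem 3** *Let $\rho$ be a Matérn covariance with $\nu>1$. Then Theorem 1 applies to every $F$ satisfying (a). Moreover, $\mathcal G$ is finite a.s. in each of the following cases:*

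*(i) $d=1$;*

*(ii) $4\nu^2>d(d-1)$, and the coordinates of $F$ are restrictions of functions in $H^{\nu+d/2}(\mathbb R^d)$.*

Proof: The space $\mathcal H$ contains all smooth functions on $Q$ and embeds in $C^\beta(Q)$ for every $\beta<\nu$. So Lemma 10 applies. In case (i) we have $\kappa=1$, and (e) holds. In case (ii) $\mathcal E$ is bounded, and (e) holds for $\beta$ close to $\nu$. Now apply Theorem 2. □

For example, case (ii) covers $\nu=3/2$ for $d\le3$, and $\nu=5/2$ for $d\le5$.

### 4.2 The Gaussian Covariance

Let $\rho(x,y)$ be a positive multiple of $\exp(-|x-y|^2/2\sigma^2)$. Then $\mathcal H$ consists of the restrictions of the functions for which $\int|\hat h(\omega)|^2e^{\sigma^2|\omega|^2/2}d\omega$ is finite. Up to a constant factor, $\|h\|^2$ is the least value of this integral over all extensions (Wendland (2005), Chapter 10). These functions are analytic, so a smooth $F$ usually lies outside $\mathcal H^d$.

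**Theorem 4** *Let $\rho$ be a Gaussian covariance, in any dimension. Then Theorem 1 applies to every $F$ satisfying (a). If $F$ extends to a $C^\infty$ function on a neighborhood of $B$, then $\mathcal G$ is finite a.s.*

Proof: Cauchy-Schwarz in the Fourier integral bounds every $j$th directional derivative of $h\in\mathcal H$ by $C^{j+1}\sqrt{j!}\,\|h\|$. So $\mathcal H$ embeds in every $C^\beta(Q)$. It also follows that on any ball of radius at most one, $h$ is within $O(e^{-D}\|h\|)$ of its Taylor polynomial of degree $D$.

Let $f$ be smooth with compact support, and let $f_R$ be obtained by restricting its Fourier transform to $|\omega|\le R$. For every $a>0$,
$$\|f_R\|^2\lesssim e^{\sigma^2R^2/2},\qquad\|f-f_R\|_{C^1}\lesssim R^{-a}.$$
Thus $\mathcal H$ is dense in $C^1(Q)$, and Lemma 10 proves the first assertion.

If $F$ is smooth, apply this truncation to a compactly supported extension of $F$. Correct the values on $S$ by a function of norm $O(R^{-a})$. The result $G$ satisfies $|F-G|\lesssim R^{-a}|F|$ on $B$. Taking $R^2=\sigma^{-2}\log T$ gives
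$$\Psi(T)\lesssim T(\log T)^{-a}\qquad\text{for every }a>0.$$
By (3.19), Lemma 9 applies with $b_n=b_0$ and $D_n=O(\log T_n)$. Taking $a=2d+1$, we get
$$T_n\lesssim K_n\lesssim(\log T_n)^{2d}\,\Psi(T_n)\lesssim T_n/\log T_n.$$
Hence $T_n$ and $K_n$ are bounded. □

Theorems 3 and 4, together with Theorem 1 and Corollary 2.1, prove the results stated in Section 1.

**Remark 1** Some approximation condition is needed for convergence. Take $B=[0,1]$, $\rho(x,y)=1+xy$, $H_0=1$ and $F(x)=1-2e^{-cx}$, with $c\ge1$. Let the noise be $\pm1/c$ with equal probabilities, and let $X_1$ and the guesses be uniform. Conditions (a)-(d) hold.

Consider the design in which every point is guessed, and put $\phi_i=(1,X_i)'$. Then
$$\sup_B|H_n-1|\le\frac{2\Gamma}n\sum_{i\le n}|Y_i-1|,\qquad\Gamma=\sup_n\,n\Big|\Big(I+\sum_{i\le n}\phi_i\phi_i'\Big)^{-1}\Big|.$$
The variable $\Gamma$ is *a.s.* finite, and its law does not depend on $c$. By the maximal inequality for i.i.d. averages, $\sup_nn^{-1}\sum_{i\le n}|Y_i-1|$ exceeds $t$ with probability at most $3/(ct)$. So for large $c$, with probability close to one, $H_n\ge1/2$ for every $n$. On this event the natural procedure coincides with the guessed design and never stops guessing.

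## 5 Discussion

For the estimators of Theorems 3 and 4, the cluster point property is a consequence of running the procedure, and the last iterate is asymptotically as accurate as an optimally tuned Robbins-Monro iterate. The user supplies no gain matrix and no bound on the Jacobian. The eigenvalues of the Jacobian may have real parts of either sign, so saddle points of an objective function are covered.

In the setting of Corollary 2.1, the procedure also estimates its own error. Theorem 1 gives $\nabla H_n(X_n)\to J_{x^*}$, and (2.4) gives $n^{-1}\sum_{i\le n}Y_iY_i'\to\Sigma(x^*)$. Asymptotically valid confidence ellipsoids therefore need no additional simulations.

Our hypotheses differ from those of Simon's conditional theorem in other respects. We require every root to be regular, whereas he requires only one. By Sard's theorem this is a generic condition: if $F$ is $C^2$ near $B$ and $\partial B$ has measure zero, then (a) holds for $F-y$ for almost every $y\in F(B)$. We also use unbiased, nondegenerate noise and a fixed covariance function. Finally, we prove (1.1) along the design that the procedure generates, and make no claim about arbitrary designs.

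Two problems remain open. The first concerns rough covariances, including the exponential covariance used in Simon's experiments. They fail condition (c), and our proof depends on the derivative of $H_n$ at a root. The second concerns $d\ge2$ when $F$ is only continuous away from its roots, or when $\nu>1$ but $4\nu^2\le d(d-1)$. In those cases Theorem 1 shows that the procedure converges and satisfies the efficient expansion (3.20) unless it guesses infinitely often, but we have not excluded that possibility in general.
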